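# ONLINE CONVEX OPTIMIZATION WITH LOOKAHEAD: EXACT DIMENSION-FREE MINIMAX REGRET FOR EVERY COUPLING STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online convex optimization in which each cost depends on an arbitrary set of decisions and is revealed exactly at a prescribed time, before or after those decisions are due. The costs are individually convex, and smooth or Lipschitz with known constants. Decisions lie in a Euclidean ball of radius $R$.

We prove that the minimax regret, in the worst case over the dimension, equals the value of an explicit convex program. The upper bound is given by a deterministic algorithm, and the lower bound holds for all randomized algorithms. The formula covers both dynamic regret and policy regret. For smooth costs with time-invariant couplings of bounded range, the dynamic regret per step is asymptotic to $\pi^2\sigma^2R^2/(8k^2)$ as the lookahead $k$ grows, where $\sigma^2$ is a smoothness-weighted variance of the windows. When a known strongly convex quadratic is added, we find the exact exponential rate. For pairwise couplings of unbounded range, whose Lipschitz constants are $R$ times their smoothness constants, we find the regret per step up to absolute constants.

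## 1 INTRODUCTION

We consider online decisions that interact through their costs. A switching cost ties two consecutive decisions, a moving average ties a window of them, and a seasonal penalty ties decisions that are far apart. A single problem may contain all of these.

Our starting point is *Online Convex Optimization with Prediction through Accelerated Gradient Descent* (Anonymous), called OCO-AGD below. That paper shows that if every cost involves at most $m$ consecutive decisions, then $k$ steps of lookahead suffice to simulate $k/(m-1)$ accelerated gradient iterations. With exact predictions, its regret decays like $(m/k)^2$ for convex objectives and exponentially in $k/m$ for strongly convex ones. These bounds describe one algorithm, and they depend on the longest window, however weak the corresponding cost is.

This leaves a basic question: *given which decisions are coupled and when each cost becomes known, what is the smallest regret that any online algorithm can guarantee?*

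We answer it with an equality, for individually convex costs and in the worst case over the dimension.

### 1.1 SETUP

There are $T$ decisions $x_1,\dots,x_T$ in the ball $\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$, and a finite set $E$ of costs. Cost $e$ has a window $S_e\subset[T]$, not necessarily an interval, and a reveal time $r_e\in[T+1]$. For a known $\mu\ge0$, the total cost is

$$C(\mathbf x)=\sum_{e\in E}f_e(x_{S_e})+\frac\mu2\|\mathbf x\|^2 .$$

At time $t$, the decision maker (DM) sees every function $f_e$ with $r_e\le t$ and then chooses $\overline x_t\in\mathcal X$. The windows, the reveal times and the data in the next two assumptions are known in advance.

**Assumption 1.1** (convex costs). *Each $f_e:(\mathbb R^d)^{S_e}\to\mathbb R$ is convex, $M_e$-Lipschitz and $L_e$-smooth. Here $L_e,M_e\in(0,\infty]$, an infinite constant imposes no condition, and at least one of the two is finite.*

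For a $T\times T$ matrix $Q$, write $Q(\mathbf x)=\sum_{v,v'}Q_{vv'}\langle x_v,x_{v'}\rangle$.

**Assumption 1.2** (quadratic benchmark). *The comparators form the set*

$$\mathcal U=\{\mathbf x\in\mathcal V\otimes\mathbb R^d:\ Q_i(\mathbf x)\le1,\ i\in[p]\},$$

*where $Q_i\succeq0$, and $\mathcal V\subset\mathbb R^T$ is a subspace on which no coordinate vanishes identically. For every $d$, $\mathcal U\subset\mathcal X^T$.*

The dimension-free minimax regret is

$$\mathrm{Reg}=\sup_d\ \inf_{\text{algorithms}}\ \sup_{(f_e)}\ \mathbb E\Big[C(\overline{\mathbf x})-\min_{\mathbf x\in\mathcal U}C(\mathbf x)\Big].$$

Algorithms may be randomized and have unlimited computing power.

*Motivating example 1: dynamic regret with lookahead.* Take $\mathcal V=\mathbb R^T$ and $Q_t(\mathbf x)=\|x_t\|^2/R^2$, so that $\mathcal U=\mathcal X^T$. Lookahead $k$ means $r_e=\max(1,\max S_e-k)$.

*Motivating example 2: policy regret with memory.* Let $\mathcal V$ consist of the constant vectors, with the single constraint $\|x_1\|^2/R^2\le1$. Take $r_e=\max S_e+1$. Later reveal times model delayed feedback.

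*Motivating example 3: slowly moving comparators.* Adding the form $\sum_t\|x_t-x_{t-1}\|^2/\Gamma$ to the first example restricts the squared path length of the comparator to $\Gamma$.

### 1.2 MAIN RESULTS

Our algorithm fixes each decision gradually, and it also gradually fixes a price (a dual variable) for each cost. Let $b_{t,v}$ be the share of decision $v$ still open after time $t$, and $w_{t,e}$ the share of price $e$ still open. Regret arises when these shares disagree for some $v\in S_e$.

**Definition 1.1** (certificate). *A certificate consists of*

- *weights $b_{t,v},w_{t,e}\in[0,1]$ for $0\le t\le T$, nonincreasing in $t$, with $b_{0,v}=1$, $b_{t,v}=0$ for $t\ge v$, and $w_{t,e}=1$ for $t<r_e$;*
- *multipliers $\alpha_i\ge0$ and $\lambda_e$, with $\lambda_e>0$ if $M_e<\infty$ and $\lambda_e=0$ otherwise.*

*With $H=\sum_i\alpha_iQ_i$ and*

$$c_{t,e}=\lambda_e+\frac{1-w_{t,e}^2}{L_e},\qquad q_{t,v}=\sum_{e\ni v}\frac{(b_{t,v}-w_{t,e})^2}{c_{t,e}}-\mu(1-b_{t,v}^2),$$

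*we require that every $q_{t,v}$ be finite and that*

$$\sum_vq_{t,v}\,y_v^2\le H(y)\qquad\forall y\in\mathcal V,\ t\in[T].\tag{1}$$

**Theorem 1.1.** *Under Assumptions 1.1 and 1.2, for all windows and reveal times and every $\mu\ge0$,*

$$\mathrm{Reg}=\Phi:=\inf_{\text{certificates}}\ \frac12\Big(\sum_i\alpha_i+\sum_e\lambda_eM_e^2\Big).$$

*Given a certificate, the deterministic Algorithm 1 has regret at most its objective value in every dimension.*

The program is convex, because $a^2/c$ is jointly convex and nonincreasing in $c$, and $c_{t,e}$ is concave. Its size does not depend on $d$.

We next evaluate it for time-invariant couplings. A *shape* is a finite set $S$ of nonpositive integers containing $0$. A *profile* is a family of shapes with constants $L_S,M_S$. It places one cost on each translate $n+S\subset[T]$. In the setting of Example 1, let

$$\mathcal R(k)=\lim_{T\to\infty}\mathrm{Reg}/T .$$

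Write $\overline s$ for the mean of $S$, and set $\sigma_S^2=\sum_{s\in S}(s-\overline s)^2$ and $Z_S(\gamma)=\sum_{s\in S}e^{\gamma s}$.

**Theorem 1.2.** *Fix a finite profile in which some shape has at least two points, and let $k\to\infty$.*

*(a) If all $M_S=\infty$ and $\mu=0$, then*

$$\mathcal R(k)=(1+o(1))\,\frac{\pi^2\sigma^2R^2}{8k^2},\qquad \sigma^2:=\sum_SL_S\sigma_S^2 .$$

*(b) If all $M_S=\infty$ and $\mu>0$, then $\mathcal R(k)=e^{-(\gamma+o(1))k}$, where $\gamma$ is the unique positive root of*

$$\Lambda(\gamma):=\sum_SL_S\Big(\sqrt{Z_S(\gamma)Z_S(-\gamma)}-|S|\Big)=2\mu .$$

*(c) If all $L_S=\infty$ and $\mu=0$, then $\mathcal R(k)=(1+o(1))\,\frac Rk\sum_SM_S\sigma_S$.*

**Theorem 1.3.** *Let $\mu=0$, and take the shapes $\{-j,0\}$ for all $j\ge1$, with constants $L_j$ and $M_j=RL_j$, where $\sum_jL_j<\infty$. For every $k\ge1$,*

$$\frac1{52}\ \le\ \frac{\mathcal R(k)}{R^2\sum_jL_j\min(1,j^2/k^2)}\ \le\ 6 .$$

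For $L_j=j^{-\eta}$, the regret per step therefore has order $k^{-2}$ if $\eta>3$, order $k^{-2}\log k$ if $\eta=3$, and order $k^{1-\eta}$ if $1<\eta<3$.

### 1.3 CONTRIBUTIONS

OCO-AGD turns offline convergence guarantees into online upper bounds. For consecutive couplings and strongly convex costs, Li et al. (2021) and Li & Li (2020) also give lower bounds. To our knowledge, no earlier work gives the exact minimax regret for general coupled convex costs.

**Our contributions.** Theorem 1.1 gives this value for every pattern of memory, lookahead and delay. It also shows that randomization does not improve the dimension-free guarantee. Theorem 1.2 gives sharp constants and exponents, in which weighted spreads of the windows replace the longest window. Theorem 1.3 shows that, for the long-range pairwise couplings it covers, the accelerated rate $k^{-2}$ holds exactly when $\sum_jj^2L_j<\infty$.

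**Scope.** The lower bound needs large $d$. OCO-AGD requires only the total cost to be convex, and it allows general prediction errors. We assume that each cost is convex and, apart from Remark 4.2, that it is revealed exactly. We do not bound the number of gradient evaluations per step.

### 1.4 NOTATIONS

We write $[n]=\{1,\dots,n\}$, and $e\ni v$ for $v\in S_e$. All norms are Euclidean. A vector in $(\mathbb R^d)^{S_e}$ is paired with $\mathbf x$ through $x_{S_e}$, and $b_t\mathbf x=(b_{t,v}x_v)_v$. We use the conventions $1/\infty=0$, $0\cdot\infty=0$, $0/0=0$, $a/0=\infty$ for $a>0$, and $\inf\emptyset=\infty$. The convex conjugate of $f$ is $f^*$.

## 2 CONNECTIONS WITH PREVIOUS WORKS

**Online optimization with predictions.** AFHC (Lin et al., 2012) and CHC (Chen et al., 2016) output averages of plans made at different times. Algorithm 1 shares this structure, with different plans and weights. Li et al. (2021), Li & Li (2020) and OCO-AGD use gradient iterations, and Lin et al. (2022) treat spatial networks. Zhang et al. (2026) prove order-optimal path-length bounds when the current cost is visible.

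**Online optimization with memory.** Anava et al. (2015) bound policy regret for finite memory. Kumar et al. (2023) give upper and lower bounds that extend to unbounded memory, and Abdullah et al. (2026) incorporate untrusted predictions and constraints. These results concern orders of growth.

**Exact values of online games.** Abernethy et al. (2008) solve the uncoupled game with a static comparator. Corollary 5.1 recovers their value $MR\sqrt T$. Goel & Hassibi (2023) find regret-optimal controllers for known linear-quadratic systems. Our potential follows the relaxation and Burkholder approaches of Rakhlin et al. (2012) and Foster et al. (2018).

**Performance estimation.** We borrow the Gram-matrix viewpoint from Drori & Teboulle (2014), and the subtraction of a quadratic from the conjugate from Taylor et al. (2017). Our hard costs resemble the interpolating functions of Drori (2017) and Drori & Taylor (2022). Those works hide directions from a gradient oracle. Our DM sees whole functions, so we hide them along a random branch of a tree.

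**Multiple time scales.** For offline saddle point problems, Zhang & Jaillet (2025) obtain rates that depend on averages of update periods rather than their maximum. The weights used for Theorem 1.2 parallel IMS localization and Combes–Thomas estimates in spectral theory.

## 3 TWO INGREDIENTS IN THE ANALYSIS

Section 3.1 turns a certificate into a potential that bounds the regret. Section 3.2 turns the dual of the program into a random instance. The proofs are in Appendix A.

### 3.1 A CONCAVE POTENTIAL

Fix a certificate. The conjugate of an $L$-smooth convex function is $1/L$-strongly convex. Hence

$$\psi_e:=f_e^*-\frac{\|\cdot\|^2}{2L_e}$$

is closed, proper and convex.

Consider plans $\mathbf z^{(s)}\in\mathcal U$ and prices $g_e^{(s)}\in(\mathbb R^d)^{S_e}$, with $\psi_e(g_e^{(s)})<\infty$ whenever $w_{s,e}<1$. The parts fixed by time $t$ are

$$P_t=\sum_{s\le t}(b_{s-1}-b_s)\mathbf z^{(s)},\qquad G_{t,e}=\sum_{s\le t}(w_{s-1,e}-w_{s,e})g_e^{(s)}.\tag{2}$$

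Given a comparator $\mathbf x$ and prices $\mathbf g=(g_e)$, complete these parts to $\mathbf p=P_t+b_t\mathbf x$ and $h_e=G_{t,e}+w_{t,e}g_e$. Define

$$\begin{aligned}\Psi_t(\mathbf x,\mathbf g)={}&\sum_e\Big[\langle g_e,\mathbf p\rangle-\langle h_e,\mathbf x\rangle+\frac{\|h_e\|^2-\|g_e\|^2}{2L_e}-\frac{\lambda_e}2\|g_e\|^2\Big]+\frac\mu2\big(\|\mathbf p\|^2-\|\mathbf x\|^2\big)\\&-\frac12H(\mathbf x)-\sum_e\sum_{s\le t}(w_{s-1,e}-w_{s,e})\big(\psi_e(g_e)-\psi_e(g_e^{(s)})\big).\end{aligned}$$

Terms with weight zero are omitted, so $\Psi_t$ involves no unrevealed function.

**Lemma 3.1.** *For $\mathbf x\in\mathcal V\otimes\mathbb R^d$, the following hold.*

1. *$\Psi_0\le0$.*
2. *$\Psi_t$ equals a jointly concave quadratic minus $\sum_e(1-w_{t,e})\psi_e(g_e)$. If $c_{t,e}=0$, the terms indexed by $e$ sum to zero.*
3. *$\Psi_t(\mathbf z^{(t)},\mathbf g^{(t)})=\Psi_{t-1}(\mathbf z^{(t)},\mathbf g^{(t)})$.*
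4. *$C(P_T)-C(\mathbf x)\le\sup_{\mathbf g}\Psi_T(\mathbf x,\mathbf g)+\frac12H(\mathbf x)+\frac12\sum_e\lambda_eM_e^2$.*

### 3.2 FROM VECTOR CONFIGURATIONS TO RANDOM INSTANCES

The adversary will disclose a new group of directions after each decision. Below, $\mathbf y_t$ and $u_{t,e}$ describe the components of the comparator and of the gradient of $f_e$ in the group disclosed after decision $t$.

**Definition 3.1** (configuration). *A configuration consists of an integer $N$ and, for each $t\in[T]$, vectors $\mathbf y_t\in\mathcal V\otimes\mathbb R^N$, $\boldsymbol\xi_t\in(\mathbb R^N)^T$ and $u_{t,e}\in(\mathbb R^N)^{S_e}$, such that*

$$\sum_{e\ni v}u_{t,e,v}=-\mu\,\xi_{t,v}\quad(t<v),\qquad \xi_{t,v}=0\quad(t\ge v).\tag{3}$$

*It is admissible if $\sum_tQ_i(\mathbf y_t)\le1$ for all $i$ and $\sum_t\|u_{t,e}\|^2\le M_e^2$ for all $e$.*

Let $\mathcal W$ be the polytope of arrays $w$ with entries in $[0,1]$, nonincreasing in $t$, and with $w_{t,e}=1$ for $t<r_e$. The payoff of a configuration is the convex function

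$$J(w)=-\sum_{t,e}\Big[w_{t,e}\langle u_{t,e},\mathbf y_t\rangle+\frac{1-w_{t,e}^2}{2L_e}\|u_{t,e}\|^2\Big]-\frac\mu2\sum_t\big(\|\boldsymbol\xi_t\|^2+\|\mathbf y_t\|^2\big).$$

**Lemma 3.2.** *The supremum of $\min_{w\in\mathcal W}J(w)$ over admissible configurations is at least $\Phi$.*

**Lemma 3.3.** *Every admissible configuration satisfies $\mathrm{Reg}\ge\min_{w\in\mathcal W}J(w)$.*

## 4 ALGORITHM AND PERFORMANCE

By Lemma 3.1, it suffices to choose $(\mathbf z^{(t)},\mathbf g^{(t)})$ to maximize $\Psi_t$. Since $\Psi_t$ itself depends on this choice, each step is a fixed point problem.

---

**Algorithm 1:** Gradual commitment

**Input:** a certificate. Set $P_0=0$ and $G_{0,e}=0$.

**For** $t=1,\dots,T$:

1. For $\mathbf z\in\mathcal U$, let $g_e(\mathbf z)=0$ if $c_{t,e}=0$. Otherwise let $g_e(\mathbf z)$ maximize over $g$
$$\Big\langle g,\ P_{t-1}+b_{t-1}\mathbf z-w_{t,e}\mathbf z+\frac{w_{t,e}}{L_e}G_{t-1,e}\Big\rangle-\frac12\Big(\lambda_e+\frac{1-w_{t,e}w_{t-1,e}}{L_e}\Big)\|g\|^2-(1-w_{t,e})\psi_e(g).$$

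2. Find $\mathbf z^{(t)}=\mathsf{Proj}_{\mathcal U}\big(\mathbf z^{(t)}+F(\mathbf z^{(t)})\big)$, where
$$F_v(\mathbf z)=\sum_{e\ni v}\big[(b_{t,v}-w_{t-1,e})g_{e,v}(\mathbf z)-G_{t-1,e,v}\big]+\mu\big[b_{t,v}(P_{t-1,v}+b_{t-1,v}z_v)-z_v\big]-(H\mathbf z)_v .$$

3. Set $g_e^{(t)}=g_e(\mathbf z^{(t)})$, update $P_t$ and $G_{t,e}$ by Eq. 2, and **output** $\overline x_t=P_{t,t}$.

---

**Theorem 4.1.** *Under Assumption 1.1, let $\mathcal U$ be any nonempty compact convex subset of $(\mathcal V\otimes\mathbb R^d)\cap\mathcal X^T$. For every certificate, Algorithm 1 is a well-defined online algorithm, and*

$$C(\overline{\mathbf x})-C(\mathbf x)\le\frac12H(\mathbf x)+\frac12\sum_e\lambda_eM_e^2\qquad\forall\mathbf x\in\mathcal U .$$

*Proof.* Step 1 uses $f_e$ only if $w_{t,e}<1$, which implies $r_e\le t$. If $c_{t,e}>0$, the objective in Step 1 is strongly concave, so $g_e(\mathbf z)$ exists and is continuous in $\mathbf z$. Brouwer's theorem then gives the fixed point in Step 2.

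The output $P_{t,t}$ is a convex combination of $z_t^{(1)},\dots,z_t^{(t)}$, so it lies in $\mathcal X$. This coordinate of $P$ does not change after time $t$, so $P_T=\overline{\mathbf x}$.

At $(\mathbf z^{(t)},\mathbf g^{(t)})$, the completions in $\Psi_t$ are

$$\mathbf p=P_{t-1}+b_{t-1}\mathbf z^{(t)},\qquad h_e=G_{t-1,e}+w_{t-1,e}g_e^{(t)}.\tag{4}$$

The quadratic part of $\Psi_t$ has partial gradients

$$\nabla_{g_e}=(\mathbf p-w_{t,e}\mathbf x)_{S_e}+\frac{w_{t,e}h_e-g_e}{L_e}-\lambda_eg_e,\qquad \nabla_{x_v}=\sum_{e\ni v}(b_{t,v}g_{e,v}-h_{e,v})+\mu(b_{t,v}p_v-x_v)-(H\mathbf x)_v .$$

After substituting Eq. 4, Steps 1 and 2 are the first-order conditions for maximizing $\Psi_t$ over all $\mathbf g$ and over $\mathbf x\in\mathcal U$. By Lemma 3.1(2), these conditions are sufficient. Parts 3 and 1 of the lemma give

$$\sup\Psi_t=\Psi_{t-1}(\mathbf z^{(t)},\mathbf g^{(t)})\le\sup\Psi_{t-1}\le\dots\le\sup\Psi_0\le0 .$$

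Part 4 completes the proof. □

*Proof of Theorem 1.1.* On $\mathcal U$ we have $H(\mathbf x)\le\sum_i\alpha_i$, so Theorem 4.1 gives $\mathrm{Reg}\le\Phi$. Lemmas 3.2 and 3.3 give $\mathrm{Reg}\ge\Phi$. □

**Remark 4.1** (computation). Steps 1 and 2 form a monotone inclusion in $(\mathbf z,\mathbf g)$. Indeed, since $2aa'\le a^2+a'^2$, the quadratic form of its affine part dominates minus the sum of the quadratic forms of $\Psi_{t-1}$ and $\Psi_t$. Douglas–Rachford splitting (Lions & Mercier, 1979) therefore applies. For smooth costs, the nonlinear resolvents need only a projection and one gradient per cost, in a suitable diagonal metric, because

$$\operatorname*{arg\,min}_g\ \psi_e(g)+\frac{\|g-\widehat g\|^2}{2L_e}=\nabla f_e(\widehat g/L_e).$$

**Remark 4.2** (inexact predictions). Suppose the algorithm is run on predictions $\widehat f_e$ that satisfy Assumption 1.1, and $f_e-\widehat f_e$ is $\epsilon_e$-Lipschitz. The bound then grows by at most $2R\sum_e\epsilon_e\sqrt{|S_e|}$. If predictions are instead revised by adding convex Lipschitz corrections at known times, each correction is one more cost, and Theorem 1.1 remains exact.

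## 5 WORKED EXAMPLES

**Windows of one length.** Take one interval of $m\ge2$ points, with $L=(1-\kappa)/m$, $M=\infty$ and $\mu=\kappa<1$. Then $C$ is $1$-smooth and $\kappa$-strongly convex, as in OCO-AGD. Theorem 1.2 gives

$$\mathcal R(k)\sim\frac{\pi^2(m^2-1)R^2}{96k^2}\quad(\kappa=0),\qquad\frac{\sinh(m\gamma/2)}{\sinh(\gamma/2)}=m\,\frac{1+\kappa}{1-\kappa}\quad(\kappa>0).$$

For $\kappa=0$, OCO-AGD guarantees about $4(m-1)^2R^2/k^2$ per step. For small $\kappa$, its exponent is about $\sqrt\kappa/(2(m-1))$, while the optimal one is $\gamma\approx4\sqrt{3\kappa/(m^2-1)}$. For $m=2$ we get $e^{-\gamma}=\big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\big)^2$, the rate in the lower bound of Li & Li (2020).

**Two scales.** Give the shape $\{-1,0\}$ smoothness $1$ and the shape $\{-W,0\}$ smoothness $W^{-2}$. Then $\sigma^2=1$ for every $W$. A bound based on the longest window loses a factor of order $W^2$ as $k\to\infty$.

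**Policy regret.** The same program gives the sharp constant for learning with memory.

**Corollary 5.1.** *In Example 2, let $\mu=0$ and $T\ge m$. For $n\in[T]$, let cost $n$ have window $\{n-m+1,\dots,n\}\cap[T]$, with $M_n=M$ and $L_n=\infty$. Then*

$$1-\frac{m-1}T\ \le\ \frac{\mathrm{Reg}}{MR\sqrt{T\,m(m+1)/2}}\ \le\ 1 .$$

*Proof.* Put $K=m(m+1)/2$. Constraint 1 reads $\sum_vq_{t,v}\le\alpha/R^2$. A triple $v\le t\le n$ with $v\in S_n$ has $b_{t,v}=0$ and $w_{t,n}=1$, so it contributes $1/\lambda_n$. The weights $b_{t,v}=\mathbf 1\{t<v\}$ and $w_{t,n}=\mathbf 1\{t\le n\}$ make all other terms zero.

Each $t$ occurs in at most $K$ triples, so $\lambda_n=(R/M)\sqrt{K/T}$ gives the upper bound. Each $n\ge m$ occurs in exactly $K$ triples. Averaging the constraints over $t$ gives $\alpha\ge\frac{KR^2}T\sum_{n\ge m}\lambda_n^{-1}$, and the AM–GM inequality gives the lower bound. □

## A ADDITIONAL RESULTS FOR SECTION 3

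### A.1 THE POTENTIAL

*Proof of Lemma 3.1.* (1) At $t=0$ we have $\mathbf p=\mathbf x$ and $h_e=g_e$. Thus $\Psi_0=-\frac12H(\mathbf x)-\frac12\sum_e\lambda_e\|g_e\|^2\le0$.

(2) Suppose $c_{t,e}=0$. Then $\lambda_e=0$, hence $L_e<\infty$ and $w_{t,e}=1$. Finiteness of $q_{t,v}$ forces $b_{t,v}=1$ on $S_e$. So $\mathbf p=\mathbf x$ on $S_e$ and $h_e=g_e$, and the terms indexed by $e$ cancel.

Summing over the remaining costs, the quadratic form of $\Psi_t$ is

$$\sum_{e,\,v\in S_e}\Big[(b_{t,v}-w_{t,e})\langle g_{e,v},x_v\rangle-\frac{c_{t,e}}2\|g_{e,v}\|^2\Big]-\frac\mu2\sum_v(1-b_{t,v}^2)\|x_v\|^2-\frac12H(\mathbf x).$$

Completing squares turns this into

$$-\sum_{e,\,v\in S_e}\frac{c_{t,e}}2\Big\|g_{e,v}-\frac{b_{t,v}-w_{t,e}}{c_{t,e}}x_v\Big\|^2-\frac12\Big(H(\mathbf x)-\sum_vq_{t,v}\|x_v\|^2\Big).$$

This is nonpositive by Eq. 1, applied to each of the $d$ coordinates.

(3) By Eq. 4, the completions at this point are the same at times $t-1$ and $t$. The new term with $s=t$ is zero.

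(4) Since $b_T=0$, we have $\mathbf p=P_T$. Choose $g_e\in\partial f_e(P_T)$, so that $\|g_e\|\le M_e$. The vector $h_e$ is a convex combination of $g_e$ and the $g_e^{(s)}$. Convexity of $\psi_e$ gives

$$-\sum_{s\le T}(w_{s-1,e}-w_{s,e})\big(\psi_e(g_e)-\psi_e(g_e^{(s)})\big)\ge\psi_e(h_e)-\psi_e(g_e).$$

Hence the terms indexed by $e$ sum to at least

$$\big[\langle g_e,P_T\rangle-f_e^*(g_e)\big]-\big[\langle h_e,\mathbf x\rangle-f_e^*(h_e)\big]-\tfrac12\lambda_eM_e^2\ \ge\ f_e(P_T)-f_e(\mathbf x)-\tfrac12\lambda_eM_e^2 .$$

Summing over $e$ and adding the remaining terms of $\Psi_T$ proves the claim. □

### A.2 DUALITY

*Proof of Lemma 3.2.* Given two configurations and $\theta\in[0,1]$, scale them by $\sqrt\theta$ and $\sqrt{1-\theta}$ and take their orthogonal direct sum. The result is a configuration. Its payoff and its constraint values are the corresponding convex combinations.

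We use the minimax theorem of Fan (1953) in the following form. If a family of continuous convex functions on a compact convex set is closed under convex combinations, then $\sup\min=\min\sup$. It therefore suffices to fix $w\in\mathcal W$, let $j^*$ be the supremum of $J(w)$ over admissible configurations, and prove $\Phi\le j^*$. We may assume $j^*<\infty$.

*Multipliers.* As the configuration varies, the vector formed by $J(w)$ and the constraint values ranges over a convex cone. The zero configuration is strictly admissible. By Lagrange duality under Slater's condition, there are $\alpha,\lambda\ge0$, with $\lambda_e=0$ when $M_e=\infty$, such that every configuration satisfies

$$2J(w)+\sum_i\alpha_i\Big(1-\sum_tQ_i(\mathbf y_t)\Big)+\sum_e\lambda_e\Big(M_e^2-\sum_t\|u_{t,e}\|^2\Big)\le2j^* .$$

The zero configuration gives $\frac12(\sum_i\alpha_i+\sum_e\lambda_eM_e^2)\le j^*$. Scaling a configuration to infinity gives

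$$2J(w)-\sum_{t,e}\lambda_e\|u_{t,e}\|^2\le\sum_tH(\mathbf y_t).\tag{5}$$

*Decision weights.* For $\varepsilon>0$, put $c^\varepsilon_{t,e}=c_{t,e}+\varepsilon$. Set $b^\varepsilon_{0,v}=1$, $b^\varepsilon_{t,v}=0$ for $t\ge v$, and

$$b^\varepsilon_{t,v}=\frac{\sum_{e\ni v}w_{t,e}/c^\varepsilon_{t,e}}{\mu+\sum_{e\ni v}1/c^\varepsilon_{t,e}}\in[0,1]\qquad(1\le t<v).$$

Taking into account that $c^\varepsilon_{t,e}$ depends on $w_{t,e}$, the derivative of this ratio in $w_{t,e}$ has the sign of

$$\lambda_e+\varepsilon+\frac{1+w_{t,e}^2-2w_{t,e}b^\varepsilon_{t,v}}{L_e}>0 .$$

Since $w$ is nonincreasing in $t$, so is $b^\varepsilon$.

*The constraint.* Fix $t$ and $y\in\mathcal V$. Take $N=1$, let all vectors at other times be zero, and set

$$\mathbf y_t=y,\qquad\xi_{t,v}=b^\varepsilon_{t,v}y_v,\qquad u_{t,e,v}=\frac{b^\varepsilon_{t,v}-w_{t,e}}{c^\varepsilon_{t,e}}\,y_v .$$

The definition of $b^\varepsilon$ gives Eq. 3. For every $v$ we then have $b^\varepsilon_{t,v}\sum_{e\ni v}u_{t,e,v}=-\mu(b^\varepsilon_{t,v})^2y_v$, and so

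$$-\sum_{e\ni v}w_{t,e}u_{t,e,v}\,y_v=\Big[\sum_{e\ni v}\frac{(b^\varepsilon_{t,v}-w_{t,e})^2}{c^\varepsilon_{t,e}}+\mu(b^\varepsilon_{t,v})^2\Big]y_v^2 .$$

Let $q^\varepsilon$ be computed from $b^\varepsilon$ and $c^\varepsilon$. The last identity and Eq. 5 yield

$$\sum_vq^\varepsilon_{t,v}y_v^2=2J(w)-\sum_e(\lambda_e+\varepsilon)\|u_{t,e}\|^2\le H(y).$$

Some $y\in\mathcal V$ has no zero coordinate, and $q^\varepsilon\ge-\mu$. Hence $q^\varepsilon$ is bounded uniformly in $\varepsilon$. Let $b$ be a limit point of $b^\varepsilon$ as $\varepsilon\to0$. By lower semicontinuity of $a^2/c$, the resulting $q$ is finite and satisfies Eq. 1.

Finally, increase $\lambda_e$ by an arbitrarily small amount whenever $M_e<\infty$. This produces certificates whose values approach a number that is at most $j^*$. □

### A.3 THE RANDOM INSTANCE

*Proof of Lemma 3.3.* Fix $\delta\in(0,1)$ and $n=\lceil1/\delta\rceil$. The constants in $O(\delta)$ and $O(\sqrt\delta)$ below depend only on the configuration and the problem data.

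*The costs.* To each word $\nu\in[n]^t$, $t\in[T]$, assign a unit vector $a_\nu\in\mathbb R^{d'}$, with $|\langle a_\nu,a_{\nu'}\rangle|\le\delta$ for distinct words. Normalized random sign vectors achieve this with $d'=O(T\delta^{-2}\log(2/\delta))$.

Let $\mathbb R^d=\mathbb R^T\otimes\mathbb R^{d'}\otimes\mathbb R^N$. For $\nu\in[n]^t$, let $I_\nu$ be the isometry $y\mapsto\mathbf e_t\otimes a_\nu\otimes y$, applied separately to each decision. Words of different lengths give orthogonal ranges. Write $\nu|s$ for the prefix of length $s$, and put

$$g_e^\nu=\sum_{s=1}^{|\nu|}I_{\nu|s}\,u_{s,e}.$$

Admissibility gives $\|g_e^\nu\|\le M_e$. Draw $\omega\in[n]^T$ uniformly and define

$$\mathcal K_e=\operatorname{conv}\{g_e^\nu:\ \omega|(r_e-1)\text{ is a prefix of }\nu\},\qquad f_e(x)=\max_{g\in\mathcal K_e}\ \langle g,x\rangle-\frac{\|g\|^2}{2L_e}.$$

Here a word counts as a prefix of itself, and the empty word is allowed. The function $f_e$ is convex, its subgradients lie in $\mathcal K_e$, and its conjugate is $1/L_e$-strongly convex. Thus Assumption 1.1 holds. Since $f_e$ depends only on $\omega|(r_e-1)$, the decision $\overline x_v$ depends only on $\omega|(v-1)$ and the DM's random seed.

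*The comparator.* Let $\mathbf x^*=\sum_tI_{\omega|t}\mathbf y_t$. Orthogonality gives $Q_i(\mathbf x^*)=\sum_tQ_i(\mathbf y_t)\le1$, so $\mathbf x^*\in\mathcal U$.

Let $\Pi$ be the orthogonal projection onto the sum of the ranges of the $I_{\omega|t}$. Replacing $g$ by $\Pi g$ preserves $\langle g,\mathbf x^*\rangle$ and does not increase $\|g\|$. If the longest common prefix of $\nu$ and $\omega$ has length $j$, then $\|\Pi g_e^\nu-g_e^{\omega|j}\|=O(\delta)$. So every point of $\Pi\mathcal K_e$ is within $O(\delta)$ of

$$\operatorname{conv}\{g_e^{\omega|j}:j\ge r_e-1\}=\Big\{\sum_tw_{t,e}I_{\omega|t}u_{t,e}:\ w\in\mathcal W\Big\}.$$

Since $\mathcal W$ is a product over $e$,

$$C(\mathbf x^*)\le\max_{w\in\mathcal W}\sum_{t,e}\Big[w_{t,e}\langle u_{t,e},\mathbf y_t\rangle-\frac{w_{t,e}^2\|u_{t,e}\|^2}{2L_e}\Big]+\frac\mu2\sum_t\|\mathbf y_t\|^2+O(\delta).\tag{6}$$

*The DM.* Let $\zeta_{t,v}=I_{\omega|t}^\top\overline x_v$, so that $\|\overline x_v\|^2\ge\sum_t\|\zeta_{t,v}\|^2$. Choosing $g=g_e^\omega$ in each maximum gives

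$$C(\overline{\mathbf x})\ge\sum_{t,v}\Big[\Big\langle\sum_{e\ni v}u_{t,e,v},\zeta_{t,v}\Big\rangle+\frac\mu2\|\zeta_{t,v}\|^2\Big]-\sum_{t,e}\frac{\|u_{t,e}\|^2}{2L_e}.$$

For $t<v$, Eq. 3 shows that the bracket is at least $-\frac\mu2\|\xi_{t,v}\|^2$.

For $t\ge v$, condition on the seed and on $\omega|(t-1)$, which fixes $\overline x_v$. The conditional mean of $a_{\omega|t}$ has norm at most $\sqrt{1/n+\delta}\le\sqrt{2\delta}$. Since $\|\overline x_v\|\le R$, the bracket has expectation at least $-O(\sqrt\delta)$.

Subtracting Eq. 6, we obtain

$$\mathbb E\,[C(\overline{\mathbf x})-C(\mathbf x^*)]\ge\min_{w\in\mathcal W}J(w)-O(\sqrt\delta).$$

For each algorithm, some fixed $\omega$ gives at least this expected regret. Let $\delta\to0$. □

## B ADDITIONAL RESULTS FOR SECTION 1

### B.1 THE TIME-INVARIANT PROGRAM

**Lemma B.1.** *For the profiles of Theorems 1.2 and 1.3, $\mathcal R(k)$ exists and equals the infimum of $\frac12(\rho R^2+\sum_S\lambda_SM_S^2)$. The infimum is over $\rho\ge0$, over $\lambda_S\ge0$ (zero if $M_S=\infty$), and over nondecreasing $b,w_S:\mathbb Z\to[0,1]$, subject to $b(i)=0$ for $i\le0$, $w_S(n)=1$ for $n>k$, and*

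$$\sum_S\sum_{s\in S}\frac{(b(i)-w_S(i-s))^2}{\lambda_S+(1-w_S(i-s)^2)/L_S}\le\rho+\mu(1-b(i)^2)\qquad\forall i\in\mathbb Z.\tag{7}$$

*Proof.* Index the cost on $n+S$ by $(S,n)$. In Example 1, constraint 1 says $q_{t,v}\le\alpha_v/R^2$.

Given a solution of Eq. 7, set $b_{t,v}=b(v-t)$ and $w_{t,(S,n)}=w_S(n-t)$ for $t\ge1$. Set $\alpha_v=\rho R^2$ and $\lambda_{(S,n)}=\lambda_S$, increased slightly where positivity is required. This shows that $\Phi/T$ is at most the infimum.

Conversely, take near-optimal certificates along a sequence of $T$ attaining $\liminf\Phi/T$, which we may assume finite. Let $\mathcal I$ be the set of integers in $[\sqrt T,T-\sqrt T]$. Let $b^T(i)$ and $w_S^T(n)$ be the averages of $b_{t,t+i}$ and $w_{t,(S,t+n)}$ over $t\in\mathcal I$, and put

$$\rho^T=\frac{\sum_v\alpha_v}{R^2|\mathcal I|},\qquad\lambda_S^T=\frac{\sum_n\lambda_{(S,n)}}{|\mathcal I|}.$$

Fix $i$ and finitely many shapes. For large $T$, Jensen's inequality gives Eq. 7 for these averages, with the sum restricted to those shapes. The boundary conditions hold exactly, and monotonicity holds up to an error $1/|\mathcal I|$. Pass to a pointwise convergent subsequence. Lower semicontinuity and Fatou's lemma give a solution of Eq. 7 with value at most $\liminf\Phi/T$. □

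**Lemma B.2.** *Consider finitely many shapes in $[-W,0]$, convex functions $D_S\ge0$, and real sequences $\ell,\theta_S$. Suppose $\ell(i)=\ell(0)$ for $i\le0$ and $\ell(i)=\ell(0)+\Delta$ for $i>k$. If $\sum_S\sum_{s\in S}D_S(\ell(i)-\theta_S(i-s))\le c$ for all $i$, then*

$$\sum_S\inf_{\theta\in\mathbb R}\sum_{s\in S}D_S\Big(\frac{s\Delta}{k+W}-\theta\Big)\le c\,\frac{k+2W}{k+W}.$$

*Proof.* Sum the hypothesis over $1-W\le i\le k+W$, and keep only the terms with $n=i-s\in[k+W]$. By telescoping, the average of $\ell(n+s)-\ell(n)$ over these $n$ is $s\Delta/(k+W)$. Now apply Jensen's inequality in $n$. □

### B.2 BOUNDED RANGE

*Proof of Theorem 1.2.* Let all shapes lie in $[-W,0]$, and put $K=k-W$.

**(a), upper bound.** Fix $\varepsilon>0$. Choose a nondecreasing $C^1$ function $\varphi$ that is $0$ on $(-\infty,0]$, positive on $(0,\infty)$ and $\pi/2$ on $[1,\infty)$, with $\varphi'\le(1+\varepsilon)\pi/2$. Set

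$$\beta(i)=\varphi(1-i/K),\qquad\theta_S(n)=\frac1{|S|}\sum_{s\in S}\beta(n+s),\qquad b=\cos\beta,\qquad w_S=\cos\theta_S .$$

These weights are monotone and meet the boundary conditions.

Consider one term of Eq. 7, with $\beta=\beta(i)$ and $\theta=\theta_S(i-s)$. We have $\beta\le|S|\theta$, so the term vanishes if $\theta=0$. Otherwise it equals

$$L_S\frac{(\cos\beta-\cos\theta)^2}{\sin^2\theta}\le L_S(\beta-\theta)^2\max(1,\beta/\theta)^2 .$$

With $\tau=1-i/K$, we have $K(\beta-\theta)=\varphi'(\tau)(\overline s-s)+o(1)$ uniformly in $i$. Pick $\eta>0$ such that $|S|\varphi'\le\pi/2$ on $(-\infty,\eta]$ for all $S$. For $\tau\le\eta$, use $\beta/\theta\le|S|$. For $\tau>\eta$, we have $\beta/\theta=1+o(1)$ uniformly. Hence $\rho=\big((1+\varepsilon)^2+o(1)\big)\pi^2\sigma^2/(4k^2)$ is feasible.

**(a), lower bound.** It suffices to consider solutions with $\rho=O(k^{-2})$. Since $\lambda_S=0$, the terms with $s=0$ force $b(i)=1$ for $i>k$.

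In each term, $|b-w|\le\sqrt{\rho/L_S}$. So the angles $\beta=\arccos b$ and $\theta=\arccos w$ differ by $o(1)$, uniformly. For fixed $\eta\in(0,\pi/2)$, it follows that

$$\big(\max(\beta,\eta)-\max(\theta,\eta)\big)^2\le(1+o(1))\frac{(b-w)^2}{1-w^2}.$$

Indeed, the left side vanishes unless both angles are at least $\eta-o(1)$, and in that case the mean value theorem applies.

Apply Lemma B.2 with $\ell=\max(\beta,\eta)$ and $D_S(x)=L_Sx^2$. This gives $\rho\ge(1-o(1))(\pi/2-\eta)^2\sigma^2/k^2$. Letting $\varepsilon,\eta\to0$ proves (a).

**(b), lower bound.** Since $Z_S(\gamma)Z_S(-\gamma)=\sum_{s,s'}\cosh(\gamma(s-s'))$, the function $\Lambda$ is even and increases strictly from $0$ to $\infty$ on $[0,\infty)$. Also,

$$\Lambda(\gamma)=\sum_SL_S\min_\theta\sum_{s\in S}\big(\cosh(\gamma s-\theta)-1\big).$$

Take a solution with $\rho>0$; this restriction does not change the infimum. As in (a), $b(i)=1$ for $i>k$. Put

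$$B=1-b+\frac\rho{2\mu},\qquad A_S=1-w_S+\frac\rho{2\mu}.$$

Then $1-w_S^2\le2A_S$ and $\rho+\mu(1-b^2)\le2\mu B$. Using $(B-A)^2/(2AB)=\cosh(\log B-\log A)-1$, Eq. 7 gives

$$\sum_S\sum_{s\in S}L_S\Big[\cosh\big(\log B(i)-\log A_S(i-s)\big)-1\Big]\le2\mu .$$

Lemma B.2 with $\ell=\log B$ yields

$$\Lambda\Big(\frac{\log(1+2\mu/\rho)}{k+W}\Big)\le2\mu+o(1).$$

Hence $\rho\ge e^{-(\gamma+o(1))k}$.

**(b), upper bound.** Fix $0<\gamma''<\gamma'<\gamma$. Choose a $C^1$ function $\varphi$ that is $0$ on $(-\infty,0]$ and positive on $(0,\infty)$, with $0\le\varphi'\le\gamma'$ and $\varphi(1)\ge\gamma''$. Define

$$B(i)=e^{-k\varphi(i/k)},\qquad A_S(n)=\Big(\frac{\sum_{s\in S}B(n+s)}{\sum_{s\in S}B(n+s)^{-1}}\Big)^{1/2}.$$

The sequence $A_S$ is nonincreasing, and $A_S(n)$ lies between the smallest and the largest $B(n+s)$. Set $b(i)=1-B(i)$ for $i\le K$ and $w_S(n)=1-A_S(n)$ for $n\le k$. Set both equal to $1$ beyond these ranges.

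For $i>K$, each term of Eq. 7 is at most $L_SB(k-2W)$. So some $\rho=O(e^{-\gamma''k})$ satisfies these constraints.

For $i\le K$, write $B=B(i)$ and $A=A_S(i-s)$. It suffices to show

$$\sum_{S,s}L_S\frac{(B-A)^2}{AB\,(2-A)}\le\mu(2-B).\tag{8}$$

With $g=\varphi'(i/k)$, we have $A/B=e^{gs}\sqrt{Z_S(-g)/Z_S(g)}+o(1)$ uniformly in $i$. Therefore

$$\sum_{S,s}L_S\frac{(B-A)^2}{AB}=2\Lambda(g)+o(1).$$

Pick $\eta>0$ such that $2\Lambda(\varphi')\le\mu/2$ on $(-\infty,\eta]$. If $i\le\eta k$, then Eq. 8 holds for large $k$ because $A,B\le1$. If $i>\eta k$, then $A,B=o(1)$ uniformly, and Eq. 8 follows from $\Lambda(\gamma')<2\mu$. Letting $\gamma''\to\gamma$ proves (b).

**(c).** Let $\operatorname{clip}$ denote projection onto $[0,1]$. Take

$$b(i)=\operatorname{clip}(i/K),\qquad w_S(n)=\operatorname{clip}\big((n+\overline s)/K\big),\qquad\lambda_S=\frac{R\sigma_S}{KM_S}.$$

Since $|b(i)-w_S(i-s)|\le|s-\overline s|/K$, the choice $\rho=\sum_SM_S\sigma_S/(KR)$ is feasible. Its value is $R\sum_SM_S\sigma_S/(k-W)$.

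For the lower bound, we may assume all $\lambda_S>0$. We may also set $b(i)=1$ for $i>k$, since this makes the left side of Eq. 7 zero there. Lemma B.2 with $\ell=b$ and $D_S(x)=x^2/\lambda_S$ gives $\rho\ge(k+2W)^{-2}\sum_S\sigma_S^2/\lambda_S$. By the AM–GM inequality, the value is at least $R\sum_SM_S\sigma_S/(k+2W)$. □

### B.3 UNBOUNDED RANGE

*Proof of Theorem 1.3.* Write $m_j=\min(1,j^2/k^2)$.

**Upper bound.** Let $K=\lceil k/2\rceil$, $\beta(i)=\frac\pi2\operatorname{clip}(1-i/K)$ and $b=\cos\beta$.

For $j\le k/2$, take $\lambda_j=0$ and $w_j(n)=b(n-j)$, which equals $1$ for $n>k$. In Eq. 7, the term with $s=-j$ vanishes. Since $\beta(i-j)\ge\beta(i)$, the term with $s=0$ is at most

$$L_j\big(\beta(i-j)-\beta(i)\big)^2\le\pi^2L_jm_j .$$

For $j>k/2$, take $w_j\equiv1$ and $\lambda_j=1/L_j$. This shape adds at most $2L_j$ to $\rho$, and $\lambda_jM_j^2=R^2L_j$. Since $m_j\ge1/4$ for these $j$, the total value is at most $6R^2\sum_jL_jm_j$.

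**Lower bound.** As in (c), assume $b(i)=1$ for $i>k$. The denominators for shape $j$ are at most $c_j:=\lambda_j+1/L_j$.

Apply Lemma B.2 to the shapes with $j\le k$, taking $W=k$, $\ell=b$ and $D_j(x)=x^2/c_j$. This gives $\sum_{j\le k}m_j/c_j\le12\rho$. At $i=0$, the terms of Eq. 7 with $s=-j$ give $\sum_{j>k}1/c_j\le\rho$. The value is therefore at least

$$\frac{R^2}2\sum_j\Big[\frac{m_j}{13c_j}+\lambda_jL_j^2\Big].$$

If $\lambda_jL_j\le1$, the first term in the bracket is at least $L_jm_j/26$. Otherwise the second term exceeds $L_j$. This gives the constant $1/52$. □
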